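\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{result}{Result}[section]
\newtheorem{lemma}[result]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[result]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}

\title{Attention Head Specialization:\\ A Short Proof of the Replica-Symmetric Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

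\begin{document}
\maketitle

\begin{abstract}
In the single-location regression model, the number of samples at which attention heads specialize is governed by a finite system of self-consistent equations. Catteau, Duranthon and Zdeborov\'a obtained this system by a heuristic replica calculation, assuming replica symmetry. We prove the equations and the formulas for the test and training errors from that assumption, which we formalize as concentration of the Gibbs overlaps down to zero temperature. The proof multiplies the gradient of the risk by three matrices: the planted features, the weights, and an independent replica of the weights. A change of variables evaluates the three products, and a cavity step over the samples evaluates them again. Comparing the answers gives the equations. No free entropy is computed and no convexity is needed.
\end{abstract}

\section{Introduction}
The heads of an attention layer can learn different features of the data, provided that there are enough training samples. \citet{CDZ} studied this effect for empirical risk minimization (ERM) in a solvable model. Their main theorem, Result~3.1 of that paper, states that under replica symmetry (RS) the overlaps of the minimizer solve six matrix equations, which also determine the test and training errors. Their phase diagrams are computed from these equations.

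Their derivation uses the replica method. It introduces conjugate variables through Fourier integrals, continues the number of replicas to zero, postulates how the order parameters scale at low temperature, and differentiates the resulting free entropy. It is not a proof even when RS is granted. Rigorous arguments for related models need a second cavity step in the dimension, an interpolation, a message-passing algorithm, or a count of critical points.

We show that none of these is needed. The gradient of the ridge penalty is $\lambda K$, so multiplying the gradient of the risk by another weight matrix gives $\lambda$ times an overlap, plus an average over the samples. Under the Gibbs measure this product is known from the classical virial identity. Under RS the average over the samples is a finite-dimensional Gaussian integral. The resulting relations are the self-consistent equations.

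\paragraph{Main contributions.}
\begin{itemize}
\item We prove the characterization of \citet{CDZ} under RS, for any fixed numbers of heads, features and tokens, any positive sample complexity and regularization, and any law of the feature weights with a finite second moment (Sec.~\ref{sec:result}).
\item We obtain the finite-temperature equations from two short lemmas and Gaussian integration by parts (App.~\ref{app:virial}--\ref{app:equations}).
\item We prove the low-temperature scaling that the replica calculation postulates. The passage to zero temperature allows a discontinuous proximal map and a singular self-overlap (App.~\ref{app:zero}).
\end{itemize}

\paragraph{Notations.}
The rows $A_\ell$ of a matrix $A$ are treated as column vectors, and $A_{:h}$ is its $h$-th column. The norm $\norm{\cdot}$ is Euclidean or Frobenius, $\norm{\cdot}_{\rm op}$ is the operator norm, and $\preceq$ is the semidefinite order. We write $v^{\otimes2}=vv^\top$ and $\I$ for an identity matrix.

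\subsection*{Related works}
\paragraph{Single-location regression.}
The task is due to \citet{Marion}, and its version with several features to \citet{Sagitova}. The equations proved here are those of \citet{CDZ}. We know of no other derivation of them for this model.

\paragraph{The cavity method.}
\citet{Mezard} recovered the RS equations of the perceptron without the replica trick. For log-concave models, rigorous treatments include \citet{ST}, \citet[Ch.~3]{Talagrand} and \citet{SaenzSur}, and \citet{Camilli} identify the free energy. The closest precedent for our argument is Talagrand's, which passes from overlap concentration to the equations by removing both a sample and a coordinate. We keep only the removal of samples. That step, Lemma~\ref{lem:fields}, is standard: see \citet{WT} for the passage from overlaps to Gaussian cavity fields, and \citet{Panchenko} for the use of polynomial approximation to express Gibbs averages through replicas.

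\paragraph{Non-convex risks.}
For single-index models, RS formulas were proved under explicit conditions by \citet{Vilucchio}, using Gaussian comparison and message passing, and by \citet{MS}, using the Kac--Rice formula. These works also establish regimes in which the RS prediction is valid, a question that we do not address. \citet{MS} use the products of the gradient with the estimator and with the true parameter. At zero temperature these give two relations, and a third comes from the Stieltjes transform of the Hessian. Our observation is that at positive temperature a second replica supplies the third relation. The tool, Lemma~\ref{lem:virial}, is the virial (or equipartition) identity of statistical mechanics.

\section{The regression model and its Gibbs measure}\label{sec:model}
\paragraph{Data model.}
The planted features are the rows of a matrix $K^*\in\R^{F\times D}$ with independent standard Gaussian entries. To generate a sequence $X\in\R^{L\times D}$, draw a uniform position $\epsilon\in\{1,\dots,L\}$ and independent weights $\theta\sim P_\theta$ in $\R^F$. Then draw independent tokens
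\[
X_\ell\sim\cN\big(\delta_{\ell\epsilon}K^{*\top}\theta/\sqrt D,\ \I\big),\qquad 1\le\ell\le L.
\]
The label is $y=X_\epsilon$. We require $\E\norm\theta^2<\infty$, which covers the flipping spike and Gaussian models of \citet{CDZ}.

\paragraph{Attention and empirical risk.}
For weights $K\in\R^{H\times D}$ and $N$ samples $(X_\mu,y_\mu)$, independent given $K^*$, set
\[
f_K(X)=\frac1H\sum_{h=1}^H X^\top\mathrm{softmax}\Big(\frac{XK_h}{\sqrt D}\Big),\qquad
\cL(K)=\sum_{\mu=1}^N\frac{\norm{y_\mu-f_K(X_\mu)}^2}{2D}+\frac\lambda2\norm K^2 .
\]
Let $\hat K$ be the minimizer of $\cL$. The training error $\mathcal E_{\rm train}$ is the average of $\norm{y-f_{\hat K}(X)}^2/2D$ over the samples. The test error $\mathcal E$ is its expectation over a fresh sample.

\paragraph{High-dimensional limit.}
We let $D\to\infty$ with $N/D\to\alpha\in(0,\infty)$, keeping $H,F,L,P_\theta$ and $\lambda>0$ fixed.

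\paragraph{Gibbs measure.}
Let $\nu_\beta(dK)\propto e^{-\beta\cL(K)}dK$. Replicas $K^1,K^2,\dots$ are independent draws from $\nu_\beta$ given the data, and their overlaps are
\[
m^a=K^aK^{*\top}/D,\qquad Q^{ab}=K^aK^{b\top}/D .
\]
As in \citet[App.~A.1.2]{CDZ}, $\hat K$ is the zero-temperature limit of a replica. Precisely, by tightness and diagonal extraction, fix a sequence $\beta\to\infty$ along which the joint law of $K^*$, the data and $K^1$ converges for every $D$. In the limit $K^1$ becomes a global minimizer $\hat K$. This convention only specifies how ties between minimizers are broken.

\paragraph{Symmetries.}
The measure $\nu_\beta$ is invariant under permutations $\pi$ of the heads, so the overlaps of specialized heads can converge only up to symmetry. We also fix a closed group, possibly trivial, of orthogonal matrices $O$ that preserve $P_\theta$. A \emph{relabelling} replaces $K^*$ by $OK^*$ and each $K^a$ by $\pi_aK^a$. Here $O$ is a measurable function of $(K^*,K^1)$, and $\pi_a$ is a measurable function of $(K^*,K^1,\dots,K^a)$. For example, one may order the heads of the first replica and align the other replicas with it. We write
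\[
s(K)=\big(KK^{*\top}/D,\ KK^\top/D\big)
\]
for the summary statistics, and $d$ for the distance between their orbits under $(m,q)\mapsto(\pi mO^\top,\pi q\pi^\top)$.

\begin{assumption}[Replica symmetry]\label{ass:rs}
For every $\beta$ above some $\beta_0$ there are deterministic matrices $m_\beta,Q_\beta,q_\beta$ such that, after a relabelling,
\begin{equation}\label{eq:rs}
m^a\to m_\beta,\qquad Q^{aa}\to Q_\beta,\qquad Q^{ab}\to q_\beta\quad(a\ne b)
\end{equation}
in probability as $D\to\infty$. For $m^1$ and $Q^{11}$ the convergence is uniform in $\beta$.
\end{assumption}

Display \eqref{eq:rs} is the ansatz of \citet[App.~A.1.4]{CDZ} without its conditions on conjugate variables. Allowing a relabelling only weakens it. That paper describes $\hat K$ by sending $\beta\to\infty$ at fixed $D$, but computes by sending $D\to\infty$ first. It therefore takes the ansatz to hold down to zero temperature, and the uniformity clause is our way of making this explicit.

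\section{Asymptotic characterization of the minimizer}\label{sec:result}
For $Z\in\R^{L\times H}$, define the residual $r(Z)\in\R^L$ and the reduced loss by
\[
r(Z)_\ell=\delta_{\ell1}-\frac1H\sum_{h=1}^H\mathrm{softmax}(Z_{:h})_\ell,\qquad u(Z)=\frac12\norm{r(Z)}^2 .
\]
Let $\theta\sim P_\theta$, and let $\Xi=(\xi_\ell)_{\ell\le L}$ be independent $\cN(0,\I_H)$ vectors, independent of $\theta$. Given $m\in\R^{H\times F}$ and $H\times H$ matrices $q\succeq0$ and $V\succ0$, let $\Omega$ have rows $\omega_\ell=\delta_{\ell1}m\theta+q^{1/2}\xi_\ell$. Set
\begin{equation}\label{eq:moreau}
\Psi(Z)=u(Z)+\frac12\sum_{\ell=1}^L(Z_\ell-\omega_\ell)^\top V^{-1}(Z_\ell-\omega_\ell),\qquad \cM(\theta,\Xi)=\min_Z\Psi(Z).
\end{equation}
We write $\prox$ for a global minimizer of $\Psi$. It is almost surely unique when $q$ is invertible. Otherwise ties, if there are any, may be broken at random.

\begin{result}\label{res:main}
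Under Assumption~\ref{ass:rs} there are deterministic matrices $m,q,V,\hat m,\hat q,\hat V$, with $q\succeq0$ and $V\succ0$, and a choice of $\prox$, such that
\begin{align}
&\begin{cases}
m=(\lambda\I+\hat V)^{-1}\hat m,\\
q=(\lambda\I+\hat V)^{-1}(\hat m\hat m^\top+\hat q)(\lambda\I+\hat V)^{-1},\\
V=(\lambda\I+\hat V)^{-1},
\end{cases}\label{eq:first}\\
&\begin{cases}
\hat m=\alpha\,\E\big[V^{-1}(\prox_1-\omega_1)\theta^\top\big],\\
\hat q=\alpha\,\E\big[V^{-1}\sum_\ell(\prox_\ell-\omega_\ell)^{\otimes2}\,V^{-1}\big],\\
\hat Vq^{1/2}=-\alpha\,\E\big[V^{-1}\sum_\ell(\prox_\ell-\omega_\ell)\xi_\ell^\top\big].
\end{cases}\label{eq:second}
\end{align}
In probability, $d(s(\hat K),(m,q))\to0$ and
\begin{equation}\label{eq:errors}
\mathcal E\to\E\,u(\Omega),\qquad
\mathcal E_{\rm train}\to\E\,\cM(\theta,\Xi)-\frac1{2\alpha}\Tr(\hat qV).
\end{equation}
\end{result}

This is Result~3.1 of \citet{CDZ}. We have multiplied their last equation by $q^{1/2}$, so that it also makes sense for singular $q$.

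The uniformity clause of Assumption~\ref{ass:rs} is used once, in \eqref{eq:transfer}, to carry the concentration of the overlaps from the Gibbs measure to $\hat K$. Without it, the proof still gives \eqref{eq:first}, \eqref{eq:second} and the limit of $\min\cL/D$. It also gives all three convergence statements with $\hat K$ replaced by a draw from $\nu_{\beta_D}$, for a suitable slowly growing sequence $\beta_D$. Such a draw minimizes $\cL$ up to $o(D)$, and corresponds to the order of limits in the replica calculation.

The complete proof is in App.~\ref{app:proof}. Its central step is the following. At inverse temperature $\beta$, put $V=\beta(Q-q)$. Multiply $\nabla\cL(K^1)/D$ by the transposes of $K^*$, of $K^2$ and of $\beta(K^1-K^2)$. The three products tend to $0$, $0$ and $\I$. Evaluating them sample by sample turns these limits into
\begin{equation}\label{eq:three}
(\lambda\I+\hat V)m=\hat m,\qquad
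(\lambda\I+\hat V)q=\hat mm^\top+\hat qV,\qquad
(\lambda\I+\hat V)V=\I,
\end{equation}
which is \eqref{eq:first}. The hatted matrices are moments of the force exerted by one sample, and their definitions become \eqref{eq:second} as $\beta\to\infty$.

\section{Discussion and conclusion}
The self-consistent equations express a balance between the ridge penalty, the forces exerted by the samples, and thermal noise. Replica symmetry serves to identify the law of the fields seen by one sample. Of the softmax we use only its symmetry and the boundedness of the function and its first two derivatives. The quadratic form of the penalty is essential, since it is what makes the relations close on the overlaps. Like the original statement, Result~\ref{res:main} is conditional on RS, and we do not determine the parameters for which RS holds.

\begin{thebibliography}{99}\small
\bibitem[Camilli et~al.(2026)]{Camilli}
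F.~Camilli, P.~Contucci, and E.~Mingione. The replica-symmetric formula for the Shcherbina--Tirozzi model. arXiv:2612.04291, 2026.

\bibitem[Catteau et~al.(2026)]{CDZ}
L.~Catteau, O.~Duranthon, and L.~Zdeborov\'a. Attention head specialization: Phase transitions in sample complexity. arXiv:2611.26228, 2026.

\bibitem[Marion et~al.(2025)]{Marion}
P.~Marion, R.~Berthier, G.~Biau, and C.~Boyer. Attention layers provably solve single-location regression. In \emph{ICLR}, 2025.

\bibitem[M\'ezard(1989)]{Mezard}
M.~M\'ezard. The space of interactions in neural networks: Gardner's computation with the cavity method. \emph{J. Phys. A}, 22:2181--2190, 1989.

\bibitem[Montanari and Saeed(2026)]{MS}
A.~Montanari and B.~Saeed. Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969, 2026.

\bibitem[Panchenko(2013)]{Panchenko}
D.~Panchenko. \emph{The Sherrington--Kirkpatrick Model}. Springer, 2013.

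\bibitem[S\'aenz and Sur(2026)]{SaenzSur}
M.~S\'aenz and P.~Sur. Characterizing finite-dimensional posterior marginals in high-dimensional GLMs via leave-one-out. arXiv:2601.00091, 2026.

\bibitem[Sagitova et~al.(2026)]{Sagitova}
M.~Sagitova, O.~Duranthon, and L.~Zdeborov\'a. Specialization of softmax attention heads: insights from the high-dimensional single-location model. arXiv:2603.03993, 2026.

\bibitem[Shcherbina and Tirozzi(2003)]{ST}
M.~Shcherbina and B.~Tirozzi. Rigorous solution of the Gardner problem. \emph{Comm. Math. Phys.}, 234:383--422, 2003.

\bibitem[Talagrand(2011)]{Talagrand}
M.~Talagrand. \emph{Mean Field Models for Spin Glasses, Volume I}. Springer, 2011.

\bibitem[Vilucchio et~al.(2025)]{Vilucchio}
M.~Vilucchio, Y.~Dandi, M.~Pirio Rossignol, C.~Gerbelot, and F.~Krzakala. Asymptotics of non-convex generalized linear models in high-dimensions: A proof of the replica formula. arXiv:2502.20003, 2025.

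\bibitem[Wee and Tatikonda(2023)]{WT}
T.~L.~H. Wee and S.~Tatikonda. Local independence in mean-field spin glasses. arXiv:2212.14851, 2023.
\end{thebibliography}

\appendix
\section{Proof of Result~\ref{res:main}}\label{app:proof}

\subsection{Setting and notation}
Constants $c,C>0$ may change from line to line and never depend on $D$ or $\beta$. Reordering the tokens of a sequence does not change its loss, so we take $\epsilon=1$ in every sequence. With $S_\mu=X_\mu X_\mu^\top/D$ we have exactly
\[
\cL(K)=\sum_\mu u_\mu\big(X_\mu K^\top/\sqrt D\big)+\frac\lambda2\norm K^2,\qquad u_\mu(Z)=\frac12\,r(Z)^\top S_\mu\,r(Z).
\]
The residual satisfies $\norm r^2\le2$ and has bounded first and second derivatives. Hence $0\le u\le1$, and the force $g_\ell=-\nabla_{Z_\ell}u\in\R^H$ is bounded and Lipschitz. Moreover, $u_\mu-u$ and its first two derivatives are bounded by $C\norm{S_\mu-\I}$.

Let $\mathbf X\in\R^{NL\times D}$ be the matrix of all the tokens. Then $\norm{\mathbf X}_{\rm op}^2\le CD$ with probability tending to one, and
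\begin{equation}\label{eq:gram}
K^*K^{*\top}/D\to\I,\qquad \max_\mu\norm{S_\mu-\I}\to0\qquad\text{in probability.}
\end{equation}
For $K^*$ and the noise, these are the usual bounds on Gaussian operator norms and chi-square tails. The spikes do not affect them, because $\E\norm\theta^2<\infty$ gives $\sum_\mu\norm{\theta_\mu}^2/D\to\alpha\E\norm\theta^2$ and $\max_\mu\norm{\theta_\mu}^2/D\to0$ in probability. So, with probability tending to one,
\begin{equation}\label{eq:bounds}
\frac1D\sum_\mu\norm{X_\mu B^\top}^2\le C\norm B^2,\qquad \nabla^2\cL(K)\preceq C\,\I
\end{equation}
for all matrices $B$ with $D$ columns and all $K$.

Until App.~\ref{app:zero} we fix $\beta$, write $m,Q,q$ for $m_\beta,Q_\beta,q_\beta$, and set $V=\beta(Q-q)$. Let $\bK\in\R^{(F+2H)\times D}$ stack $K^*,K^1,K^2$. By \eqref{eq:rs}, $\norm\bK^2/D$ is bounded in probability. The local fields of sample $\mu$ are
\[
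\bZ_\mu=(Z^*_\mu,Z^1_\mu,Z^2_\mu)=X_\mu\bK^\top/\sqrt D .
\]

\subsection{Virial identity}\label{app:virial}
\begin{lemma}\label{lem:virial}
Before or after relabelling, $\frac\beta D\nabla\cL(K^1)\bK^\top\to(0,\I,0)$ in probability.
\end{lemma}
\begin{proof}
First work without relabelling. Fix $A=(A_*,A_1,A_2)\in\R^{H\times(F+2H)}$ and put $t=D^{-1/4}$. The affine change of variables $K^1\mapsto K^1+tA\bK$ shows that, for large $D$,
\[
\det(\I+tA_1)^D\exp\big(-\beta[\cL(K^1+tA\bK)-\cL(K^1)]\big)
\]
has expectation one. By Markov's inequality it is at most $e^{t^2D}$ with probability tending to one. Take logarithms and use Taylor's formula with \eqref{eq:bounds}. This gives
\[
tD\Tr A_1-O(t^2D)\le\beta t\Tr\big(\nabla\cL(K^1)\bK^\top A^\top\big)+C\beta t^2\norm{A\bK}^2 .
\]
Divide by $tD$, and let $A$ run over the elementary matrices and their negatives to obtain the limit. A relabelling multiplies the matrix in the statement by $\pi_1$ on the left and by $\mathrm{diag}(O,\pi_1,\pi_2)^\top$ on the right. This is an isometry that fixes $(0,\I,0)$.
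\end{proof}

\subsection{Law of the local fields}\label{app:fields}
From now on the features and replicas are relabelled. By \eqref{eq:rs}, $q$ is symmetric. The Gram matrices of $K^1-K^2$ and of $\frac1n\sum_{a\le n}K^a-mK^*$, divided by $D$, tend to $2(Q-q)$ and $q-mm^\top+(Q-q)/n$. Hence $V\succeq0$ and $q\succeq mm^\top$.

Take $\theta,\Xi,\Omega$ as in Sec.~\ref{sec:result}. Since $q\succeq mm^\top$, we can extend each $\xi_\ell$ to a Gaussian pair $(\xi_\ell,\zeta_\ell)$ with $\zeta_\ell\sim\cN(0,\I_F)$ and $\E[q^{1/2}\xi_\ell\zeta_\ell^\top]=m$, keeping $\theta$ and the $L$ pairs independent. Set $Z^*_\ell=\delta_{\ell1}\theta+\zeta_\ell$. Given these variables, draw $Z^1,Z^2$ independently from the law
\begin{equation}\label{eq:tilt}
\langle\phi(Z)\rangle=\frac{\E_\eta\big[\phi(\Omega+\eta)\,e^{-\beta u(\Omega+\eta)}\big]}{\E_\eta\big[e^{-\beta u(\Omega+\eta)}\big]},\qquad \eta_1,\dots,\eta_L\ \text{i.i.d.}\ \cN(0,V/\beta).
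\end{equation}
Write $\bZ=(Z^*,Z^1,Z^2)$.

\begin{lemma}\label{lem:fields}
If $\phi$ is continuous with at most linear growth, then $\frac1N\sum_\mu\phi(\bZ_\mu)\to\E\phi(\bZ)$ in probability.
\end{lemma}
\begin{proof}
Remove samples $1$ and $2$ from the Gibbs measure. Let $\langle\cdot\rangle_-$ average over replicas from the resulting measure, relabelled by the same rule. When $\norm{S_1}_{\rm op},\norm{S_2}_{\rm op}\le2$, this measure is at most $e^{4\beta}\nu_\beta$. Its replicas therefore also satisfy \eqref{eq:rs}.

Put $w^a=\exp(-\beta u(Z^a_1)-\beta u(Z^a_2))\in[e^{-2\beta},1]$, where $Z_\mu^a=X_\mu K^{a\top}/\sqrt D$. Relabelling does not change $w^a$. Let $\Phi$ be a bounded continuous function of the fields $(\bZ_1,\bZ_2)$ of the two samples. Restoring these samples, and replacing $u_\mu$ by $u$ with \eqref{eq:gram}, gives
\begin{equation}\label{eq:cavity}
\E\,\Phi=\E\,\frac{\langle\Phi\,w^1w^2\rangle_-}{\langle w^1\rangle_-^2}+o(1).
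\end{equation}
Approximate $x^{-2}$ uniformly on $[e^{-2\beta},1]$ by polynomials. The monomial $x^{n-2}$ contributes the term $\E\langle\Phi\,w^1\cdots w^n\rangle_-$.

In this term, condition on $K^*$ and the $n$ replicas, which fixes the relabelling. Because $O$ preserves $P_\theta$, the two removed samples are independent draws from the model with the relabelled features. Let $G$ be the Gram matrix of the rows of $K^*,K^1,\dots,K^n$, divided by $D$. Given the weights $\theta$ of a sample, the fields of its tokens are independent Gaussian vectors with covariance $G$. The first has mean $G\binom{\theta}{0}$ and the others are centered. By \eqref{eq:rs}, the fields of the two samples converge in law to two independent copies of
\[
(Z^*,\ \Omega+\eta^1,\ \dots,\ \Omega+\eta^n),
\]
where the $\eta^a$ are independent copies of $\eta$.

Thus $\langle\cdot\rangle_-$ is replaced in the limit by $\E_\eta$, in each monomial and hence in \eqref{eq:cavity}. The ratio then factorizes over the two samples, so $(\bZ_1,\bZ_2)$ converges in law to two independent copies of $\bZ$. The samples are exchangeable. For bounded $\phi$, the empirical average therefore has mean tending to $\E\phi(\bZ)$ and variance tending to zero.

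For general $\phi$, clipping at $\pm R$ changes it by at most $\phi^2/R$. This suffices, since $\E\norm{\bZ}^2<\infty$ and $\frac1N\sum_\mu\norm{\bZ_\mu}^2$ is bounded in probability by \eqref{eq:bounds}.
\end{proof}

\subsection{Self-consistent equations at finite temperature}\label{app:equations}
The chain rule gives
\[
\frac1D\nabla\cL(K^1)\bK^\top=\lambda(m^1,Q^{11},Q^{12})+\frac1D\sum_{\mu,\ell}\nabla_{Z_\ell}u_\mu(Z^1_\mu)\,\bZ_{\mu,\ell}^\top .
\]
By \eqref{eq:gram} and \eqref{eq:bounds}, replacing $u_\mu$ by $u$ makes an error that vanishes in probability. Apply Lemma~\ref{lem:virial} on the left and Lemma~\ref{lem:fields} on the right:
\begin{equation}\label{eq:balance}
\lambda(m,Q,q)=\frac1\beta(0,\I,0)+\alpha\sum_\ell\E\Big[g_\ell(Z^1)\,\big(Z_\ell^{*\top},Z_\ell^{1\top},Z_\ell^{2\top}\big)\Big].
\end{equation}

We evaluate the expectation by Gaussian integration by parts, which is valid for singular covariances too. Let $\Cov$ denote covariance under \eqref{eq:tilt}, and define
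\begin{equation}\label{eq:J}
\bar g_\ell=\langle g_\ell\rangle,\qquad
J_\ell=\frac{\partial\bar g_\ell}{\partial\omega_\ell}=-\langle\nabla^2_{Z_\ell}u\rangle+\beta\Cov(g_\ell,g_\ell).
\end{equation}
The matrix $J_\ell$ is symmetric, and it is bounded for fixed $\beta$. Set
\begin{equation}\label{eq:hats}
\hat m=\alpha\,\E[\bar g_1\theta^\top],\qquad
\hat q=\alpha\sum_\ell\E[\bar g_\ell^{\otimes2}],\qquad
\hat V=-\alpha\sum_\ell\E J_\ell .
\end{equation}
Integration by parts in $(\xi_\ell,\zeta_\ell)$ gives
\begin{equation}\label{eq:outer}
\alpha\sum_\ell\E[\bar g_\ell\xi_\ell^\top]=-\hat Vq^{1/2},\qquad
\alpha\sum_\ell\E[\bar g_\ell\zeta_\ell^\top]=-\hat Vm .
\end{equation}
Integration by parts in $\eta_\ell$ gives $\beta\langle(Z_\ell-\omega_\ell)\phi\rangle=V\langle\nabla_{Z_\ell}\phi+\beta g_\ell\phi\rangle$. Take $\phi=1$, then the entries of $g_\ell-\bar g_\ell$, then those of $Z_\ell-\langle Z_\ell\rangle$. This yields
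\begin{equation}\label{eq:inner}
\langle Z_\ell\rangle=\omega_\ell+V\bar g_\ell,\qquad
\beta\Cov(g_\ell,Z_\ell)=J_\ell V,\qquad
\beta\Cov(Z_\ell,Z_\ell)=V+VJ_\ell V .
\end{equation}
The first block of \eqref{eq:balance}, the third block, and $\beta$ times the difference of the second and third blocks now read
\begin{align*}
\lambda m&=\alpha\sum_\ell\E\big[\bar g_\ell(\delta_{\ell1}\theta+\zeta_\ell)^\top\big]=\hat m-\hat Vm,\\
\lambda q&=\alpha\sum_\ell\E\big[\bar g_\ell(\omega_\ell+V\bar g_\ell)^\top\big]=\hat mm^\top-\hat Vq+\hat qV,\\
\lambda V&=\I+\alpha\beta\sum_\ell\E\Cov(g_\ell,Z_\ell)=\I-\hat VV .
\end{align*}
These are the relations \eqref{eq:three}. The last shows that $V$ is invertible with inverse $\lambda\I+\hat V$. Hence \eqref{eq:first} holds at every $\beta$.

\subsection{Zero temperature limit}\label{app:zero}
\paragraph{Bounds on the order parameters.}
By \eqref{eq:J}, $J_\ell\succeq-C\I$, so $V^{-1}=\lambda\I+\hat V\preceq C\I$. For an upper bound on $V$, take $B=K^1-K^2$ in \eqref{eq:bounds}. Apply Lemma~\ref{lem:fields} to $\min(R,\norm{Z^1-Z^2}^2)$ and let $R\to\infty$. We get $\alpha\E\norm{Z^1-Z^2}^2\le2C\Tr(Q-q)$, that is,
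\begin{equation}\label{eq:thermal}
\alpha\beta\,\E\norm{Z^1-\langle Z\rangle}^2\le C\Tr V .
\end{equation}
By \eqref{eq:inner} and $\hat VV=\I-\lambda V$, the left side equals
\[
\Tr(\alpha LV-V\hat VV)=(\alpha L-1)\Tr V+\lambda\Tr V^2 .
\]
Since $\Tr V^2\ge(\Tr V)^2/H$, it follows that $\Tr V\le C$. Therefore
\begin{equation}\label{eq:scaling}
c\,\I\preceq V\preceq C\,\I\qquad\text{uniformly in }\beta .
\end{equation}
The matrices $\hat m,\hat q$ are bounded because $g$ is. Then $\hat V,m,q$ are bounded by \eqref{eq:first}, and $Z^1$ is bounded in $L^2$ by \eqref{eq:inner} and \eqref{eq:thermal}.

We now restore the subscript $\beta$. Pass to a subsequence of the sequence that defines $\hat K$, along which the six matrices converge and $(\theta,\Xi,Z^1)$ converges in law. Call the limits $m,q,V,\hat m,\hat q,\hat V$ and $(\theta,\Xi,\prox)$. Then $V\succ0$, the equations \eqref{eq:first} hold, and $Q_\beta=q_\beta+V_\beta/\beta\to q$.

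\paragraph{A Laplace bound.}
Let $U\in C^2(\R^k)$ satisfy $U(x)\ge\frac a2\norm{x-x_0}^2$ and $\nabla^2U\preceq b\,\I$, with $a,b>0$. If $x$ has density proportional to $e^{-\beta U}$ and $\beta\ge1$, then for $\tau>0$
\begin{equation}\label{eq:laplace}
\mathbb P\big(U(x)\ge\min U+\tau\big)
\le\frac{e^{-(\beta-1)\tau}\int e^{-(U-\min U)}}{\int e^{-\beta(U-\min U)}}
\le e^{\min U-(\beta-1)\tau}\Big(\frac{\beta b}a\Big)^{k/2}.
\end{equation}
The last step compares both integrals with Gaussian ones, using Taylor's formula at a minimizer for the denominator.

\paragraph{Identification of the proximal.}
The law \eqref{eq:tilt} has density proportional to $e^{-\beta\Psi_\beta}$, where $\Psi_\beta$ is \eqref{eq:moreau} with parameters $m_\beta,q_\beta,V_\beta$. We have $\min\Psi_\beta\le1$, and by \eqref{eq:scaling} the bound \eqref{eq:laplace} applies with $a,b$ independent of $\beta$. Hence $\Psi_\beta(Z^1)-\min\Psi_\beta\to0$ in probability. This difference is jointly continuous in $(Z,\Omega,V)$ for $V\succ0$, so $\prox$ is almost surely a global minimizer of $\Psi$. In particular,
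\begin{equation}\label{eq:foc}
g_\ell(\prox)=V^{-1}(\prox_\ell-\omega_\ell).
\end{equation}
Since $g$ is Lipschitz, \eqref{eq:thermal} gives $\bar g_\ell-g_\ell(Z^1)\to0$ in $L^2$. Also $g$ is bounded and the law of $(\theta,\Xi)$ is fixed. We may therefore pass to the limit in the first two formulas of \eqref{eq:hats} and the first of \eqref{eq:outer}, replacing $\bar g_\ell$ by $g_\ell(\prox)$. With \eqref{eq:foc}, this is \eqref{eq:second}.

To check uniqueness of $\prox$ for invertible $q$, note that $\cM$ is a Lipschitz function of $\Omega$, since $u$ is Lipschitz. By Rademacher's theorem it is differentiable almost everywhere. At such a point every minimizer $Z$ satisfies $\nabla_{\omega_\ell}\cM=V^{-1}(\omega_\ell-Z_\ell)$, which determines $Z$. When $q$ is invertible, $\Omega$ has a density, so this happens almost surely.

\subsection{Summary statistics and test error}
For fixed $D$, the definition of $\hat K$ gives, along our subsequence,
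\begin{equation}\label{eq:transfer}
\E\big[1\wedge d(s(\hat K),(m,q))\big]=\lim_{\beta\to\infty}\E\big[1\wedge d(s(K^1),(m_\beta,Q_\beta))\big].
\end{equation}
By the uniformity in Assumption~\ref{ass:rs}, the right side tends to zero as $D\to\infty$.

Let $X$ be a fresh sequence. Given $K^*$ and $\hat K$, the field $X\hat K^\top/\sqrt D$ has the law of $\Omega$ with parameters $s(\hat K)$. The loss of $X$ differs from $u(X\hat K^\top/\sqrt D)$ by at most $\norm{XX^\top/D-\I}$, whose expectation tends to zero. Finally, $\E u(\Omega)$ is a continuous function of $(m,q)$ that is constant on orbits. Hence $\mathcal E\to\E u(\Omega)$ in probability.

\subsection{Training error}
For fixed $\beta$, Lemma~\ref{lem:fields} and \eqref{eq:gram} give, in probability,
\[
\cL(K^1)/D\to e_\beta:=\alpha\,\E u(Z^1)+\tfrac\lambda2\Tr Q_\beta .
\]
Along our subsequence, $e_\beta\to e:=\alpha\,\E u(\prox)+\frac\lambda2\Tr q$. Fix $\delta>0$ and apply \eqref{eq:laplace} to $U=\cL$, with $k=HD$, $a=\lambda$ and $\tau=\delta D$. With probability tending to one we can take $b=C$, and $\min\cL\le\cL(0)\le2N$. So for every sufficiently large fixed $\beta$,
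\[
\mathbb P\big(0\le\cL(K^1)-\min\cL\le\delta D\big)\to1 .
\]
Letting $\beta\to\infty$ and then $\delta\to0$ shows that $\min\cL/D\to e$ in probability. Subtracting the penalty and using $\norm{\hat K}^2/D\to\Tr q$, we get $\mathcal E_{\rm train}\to\E u(\prox)$. By \eqref{eq:moreau} and the equation for $\hat q$,
\[
\E\,\cM(\theta,\Xi)=\E u(\prox)+\frac1{2\alpha}\Tr(\hat qV).
\]
This proves \eqref{eq:errors} and completes the proof of Result~\ref{res:main}. \qed

\subsection{Two complements}
\paragraph{Without uniformity.}
If only \eqref{eq:rs} is assumed, everything above except the conclusion drawn from \eqref{eq:transfer} is available. By a diagonal argument, let $\beta_D\to\infty$ along our subsequence slowly enough that a draw $K$ from $\nu_{\beta_D}$ satisfies $d(s(K),(m,q))\to0$ and $\cL(K)/D\to e$ in probability. These are the only two properties of $\hat K$ used for the errors, so \eqref{eq:errors} holds for $K$.

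\paragraph{Derivative form of the last equation.}
For singular $q$, \citet[App.~A.1.7]{CDZ} rewrite the equation for $\hat V$ using the derivative of the proximal. That form also follows whenever $\Psi$ is strongly convex at the limiting $V$, in which case the proximal is smooth. Indeed, $\Psi_\beta$ is then uniformly strongly convex for large $\beta$. Center \eqref{eq:tilt} at the minimizer of $\Psi_\beta$ and rescale by $\sqrt\beta$. The unnormalized density, set to one at the origin, lies between two fixed Gaussian functions. Dominated convergence gives $\beta\Cov(Z,Z)\to(\nabla^2\Psi(\prox))^{-1}$, boundedly. By the implicit function theorem, $\partial\prox/\partial\Omega=(\nabla^2\Psi(\prox))^{-1}(\I_L\otimes V^{-1})$. The last identities of \eqref{eq:hats} and \eqref{eq:inner} then give
\[
\hat V=-\alpha\sum_\ell\E\Big[V^{-1}\Big(\frac{\partial\prox_\ell}{\partial\omega_\ell}-\I\Big)\Big].
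\]

\end{document}
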